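# No Regret Against Every Replanning Rule That Better Calibrated Predictions Cannot Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online episodic Markov decision processes with known transitions and exogenous cost predictions that are revised during each episode. Call a replanning rule *monotone* if, for arbitrary real-valued costs, a better-informed calibrated forecaster never raises its expected cost. We characterize these rules without any regularity assumption. Each is dominated by a *budget rule*, which divides the occupancy measure among the predictions in advance and lets each prediction reroute only its own share.

This yields an efficient algorithm that needs only bandit feedback. For costs in $[0,1]$ and calibrated predictions, its expected regret against every monotone rule is $O(\sqrt{L^3|\mathcal U|T\log T})$, with $L$ layers, $|\mathcal U|$ state-action pairs and $T$ episodes. For arbitrary predictions, the same bound holds against static policies. We also prove an impossibility theorem for fixed rules: if every intermediate state can be avoided, a monotone rule that is optimal under exact predictions gains nothing from updates.

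## 1 Introduction

A learner crosses a layered Markov decision process (MDP) once per episode, and at every layer an outside forecaster revises its prediction of the remaining costs. Anonymous (n.d.) introduced this problem and proposed the DOOMD algorithm, which has $O(\sqrt T)$ regret against static policies.

That work is motivated by routing. A driver who always follows the latest shortest route can be led to a place with no good options, so more accurate predictions need not mean a cheaper trip. Its authors ask how much each prediction should be trusted, and how rising accuracy can be turned into lower cost.

A static regret bound leaves these questions open, because a learner can meet it while ignoring every update. We therefore use the desired property to define the benchmark. We compete with *all rules for which better predictions never lead to worse outcomes*. Such a rule may be randomized, discontinuous and dependent on the whole history of predictions, so it is not evident that the class can be learned.

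**Contribution.** Throughout, transitions are known and predictions do not react to the learner's moves within an episode. Monotonicity refers to calibrated forecasters and, unless stated otherwise, to real-valued costs.

1. *Characterization.* A rule is monotone exactly when its expected cost is a sum of expectations of concave functions, one for each prediction (Theorem 5.1). Every monotone rule is dominated by a budget rule, and budgets form a polytope of polynomial size (Theorem 5.3).
2. *Learning.* With costs in $[0,1]$ and calibrated predictions whose law changes adversarially, an efficient bandit algorithm has $\tilde O(\sqrt T)$ regret against every monotone rule. It also has guarantees under bounded prediction errors and under arbitrary predictions (Theorem 5.5).
3. *Limits.* No attainable guarantee that depends only on the sharpness of each prediction, and improves with it, beats this benchmark (Proposition 5.7). For every MDP, we find the best monotone rule that is optimal under exact predictions. When intermediate states are avoidable, it ignores all updates (Theorem 5.8). Finally, learning which updates a greedy planner should accept is intractable if noisy parity is hard (Proposition 5.9).

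Greedy replanning is generally not monotone, and we claim no regret bound against it.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 gives the algorithm, Section 5 states the results, and Section 6 concludes. All proofs are in Appendix A.

**Notations.** We write $\mathcal U^{l:}$ and $\mathcal X^{l:}$ for the state-action pairs and states in layers $l,\dots,L-1$. The restriction of a vector $m$ to $\mathcal U^{l:}$ is $m|_l$. Vectors are extended by zero when needed, and $e_i$ is a coordinate vector.

## 2 Related Works

### 2.1 Online learning in MDPs

Zimin & Neu (2013) reduce episodic MDPs to linear optimization over occupancy measures. Minimax static regret is now known up to logarithms even for unknown transitions (Li & Tsuchiya, 2026). Optimistic methods use a prediction received before the episode (Rakhlin & Sridharan, 2013; Zhao et al., 2022), and DOOMD uses predictions received during it. Their comparators do not react to revisions within an episode.

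Our update is log-barrier mirror descent (Abernethy et al., 2008; Wei & Luo, 2018). Our hardness proof adapts the parity construction of Abbasi-Yadkori et al. (2013).

### 2.2 Utilization of predictions

Work on lookahead competes with prediction-dependent policies under a fixed stochastic model (Merlis, 2024; 2026; Lu et al., 2026). Zhang et al. (2024) bound the dynamic regret of predictive control through the prediction errors. Lin et al. (2025) show that accuracy alone does not determine the value of predictions in control. Martingale models of forecast revisions appear in Heath & Jackson (1994).

For a single decision, better calibrated forecasts never hurt an agent who best-responds (Blackwell, 1953; DeGroot & Fienberg, 1983; see also *The Do-No-Harm Contract*). Wakker (1988) and Whitmeyer (2023) use aversion to information to study preferences and belief updating. We impose the analogous axiom on sequential rules driven by point predictions.

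Budget rules are related to resource-directive decomposition (Kornai & Lipták, 1965) and to affine decision rules (Ben-Tal et al., 2004; Agarwal et al., 2019). Those forms are chosen for tractability, whereas ours follows from the axiom. Proposition 5.2 is in the spirit of the marginal bounds of Meilijson & Nádas (1979). To our knowledge, the characterization and the resulting regret guarantee are new.

## 3 Model

### 3.1 Online MDP

The finite state space has layers $\mathcal X^0=\{x^0\},\dots,\mathcal X^L$, and $\mathcal U^l$ contains the state-action pairs of layer $l$. The known kernel $P$ leads from each layer to the next and may be stochastic. Every state is reachable with positive probability. For $y\in\mathbb R^{\mathcal U}$, the net outflow at a nonterminal state is

$$(Fy)(x)=\sum_a y(x,a)-\sum_{u}y(u)P(x|u).$$

Its adjoint is $(F^\top V)(x,a)=V(x)-\sum_{x'}P(x'|x,a)V(x')$, with $V=0$ on $\mathcal X^L$. The occupancy measures form the polytope $K=\{w\ge0: Fw=e_{x^0}\}$. A point $w\in K$ is realized by choosing $a$ at $x$ with probability proportional to $w(x,a)$. We put $\mathrm{OPT}(m)=\min_{w\in K}\langle m,w\rangle$.

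Before episode $t$, the environment uses the past to draw costs $c_t\in[0,1]^{\mathcal U}$ and predictions $M_t^l\in[0,1]^{\mathcal U^{l:}}$. The learner sees $M_t^l$ on reaching layer $l$. After the episode it sees the costs of the visited pairs only. The miscalibration of a prediction is

$$\beta_t^l=\big\|\,E[c_t|_l\mid \text{past episodes},M_t^0,\dots,M_t^l]-M_t^l\,\big\|_\infty .$$

The error bound $\|M_t^l-c_t|_l\|_\infty\le\epsilon^l$ assumed by DOOMD implies $\beta_t^l\le\epsilon^l$.

### 3.2 Monotone replanning rules

A *forecast model* $\mu$ consists of a random cost vector $c$ on a finite probability space and $\sigma$-fields $\mathcal F^0\subseteq\dots\subseteq\mathcal F^{L-1}$. Its predictions are $M^l=E[c|_l\mid\mathcal F^l]$. A model $\mu'$ *refines* $\mu$ if it has the same cost vector and each of its $\sigma$-fields contains the corresponding one of $\mu$. The online environment is *calibrated* if each episode is drawn from a forecast model $\mu_t$, which may be chosen adversarially given the past.

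A *rule* on an interval $I$ maps each sequence $(m^0,\dots,m^{L-1})$, with $m^l\in I^{\mathcal U^{l:}}$, to some $w\in K$ whose layer-$l$ part depends only on $m^0,\dots,m^l$. Every randomized policy that uses past states, actions and predictions induces a rule. The expected cost of a rule $\pi$ is

$$J(\pi,\mu)=E\langle c,w\rangle=E\sum_{l}\sum_{u\in\mathcal U^l}M^l(u)\,w(u).\tag{1}$$

**Definition 3.1.** A rule is *monotone on $I$* if $J(\pi,\mu')\le J(\pi,\mu)$ whenever $\mu'$ refines $\mu$ and the costs lie in $I$. Without qualification, $I=\mathbb R$.

The choice $I=\mathbb R$ covers every monotone rule on $[0,1]$ that does not depend on the unit or origin of cost. Such a rule extends to $\mathbb R$ by rescaling. The extension is monotone because every model can be rescaled into $[0,1]$.

Let $w_t$ be the learner's occupancy measure in episode $t$. Its regret against $\pi$ in a calibrated environment is

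$$\mathbf R_T(\pi)=E\sum_{t=1}^T\big[\langle c_t,w_t\rangle-J(\pi,\mu_t)\big].$$

## 4 Algorithm

### 4.1 An Illustrative Example

A driver first goes either to a highway or to a fork. Reaching the fork costs $0.1$, and the fork has two exits. Driving the highway costs $0.5$. A fair coin sets the other costs.

| Coin | Reaching the highway | Exits of the fork |
|---|---|---|
| Heads | $0$ | $(0,1)$ or $(1,0)$, equally likely |
| Tails | $0.4$ | $(0.5,0.5)$ |

**Better predictions can hurt.** Forecaster A knows nothing at layer 0 and everything at layer 1. Greedy replanning goes to the fork, takes the better exit, and pays $0.35$ on average. Forecaster B also sees the coin at layer 0. Greedy replanning now takes the highway on heads and pays $0.55$ on average. Any rule that is optimal under exact predictions must make the same first moves, since the initial prediction might be exact.

**Fixing the shares.** The harm arises because the first prediction determines how much the second can control. Suppose instead that we always go to the fork and let the second prediction choose the exit. This costs $0.35$ under both forecasters, while the best static policy costs $0.6$.

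### 4.2 General Cases

**Budgets.** A *budget* is a tuple $b=(b^\circ,b^0,\dots,b^{L-1})$ with

$$b^\circ\in\mathbb R_+^{\mathcal U},\qquad b^l\in\mathbb R_+^{\mathcal U^{l:}},\qquad b^\circ+\textstyle\sum_l b^l\in K.$$

The share $b^\circ$ is static, and $b^l$ is entrusted to prediction $l$. Individual shares need not conserve flow. Budgets form a polytope $\mathcal B$ with $n\le(L+1)|\mathcal U|$ coordinates, which sum to $L$.

**Budget rules.** On receiving the prediction $m$ at layer $l$, the budget rule replaces $b^l$ by a solution $y^l$ of

$$\begin{aligned}f^l(b^l,m)&=\min\{\langle m,y\rangle: y\in\mathbb R_+^{\mathcal U^{l:}},\ Fy=Fb^l\}\\&=\max\{\langle F^\top V,b^l\rangle: V\in\mathbb R^{\mathcal X^{l:}},\ (F^\top V)|_l\le m\}.\end{aligned}\tag{2}$$

Summing $Fy=Fb^l$ over each layer gives $\|y\|_1=\|b^l\|_1$. The program is therefore feasible and bounded, and the second line is its dual. In particular, $f^l$ is concave in $m$ and convex in $b^l$. For deterministic transitions, (2) is a minimum-cost flow problem.

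The rule realizes $w=b^\circ+\sum_l y^l\in K$. It can do so in real time because $y^k$ vanishes on layers before $k$. Its expected cost under a model $\mu$ is

$$\Phi_\mu(b)=\langle Ec,b^\circ\rangle+\sum_l E f^l(b^l,M^l).\tag{3}$$

We write $v(\mu)=\min_{b\in\mathcal B}\Phi_\mu(b)$.

**Algorithm overview.** Algorithm 1 learns the budget. The dual solution of (2) prices each share, and a correction charges the share for the gap between its observed and predicted cost. Let $\Psi(b)=-\sum_{i=1}^n\ln b(i)$, with Bregman divergence $D_\Psi$.

**Algorithm 1: Budgeted Online Mirror Descent (BOMD)**

Set $\eta=\frac1{3L}\sqrt{n\ln T/T}$ and $b_1=\arg\min_{\mathcal B}\Psi$. For $t=1,\dots,T$:

1. At each layer $l$, compute primal and dual solutions $y_t^l,V_t^l$ of (2) for $(b_t^l,M_t^l)$. Act according to the layer-$l$ part of $w_t=b_t^\circ+\sum_k y_t^k$.
2. After the episode, set $\hat c_t(u)=c_t(u)\mathbf 1\{u\text{ visited}\}/w_t(u)$.
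3. Form the loss vector $g_t$ with components
$$g_t^\circ=\hat c_t,\qquad g_t^l=(F^\top V_t^l)|_l+\frac{\langle\hat c_t-M_t^l,\,y_t^l\rangle}{\|b_t^l\|_1}\,\mathbf 1 .$$
4. Set $b_{t+1}=\arg\min_{b\in\mathcal B}\{\eta\langle g_t,b\rangle+D_\Psi(b,b_t)\}$.

Splitting the occupancy measure of the uniform policy gives a strictly positive budget, so the barrier keeps all iterates strictly positive. Each episode requires $L$ linear programs and one convex program, all of polynomial size.

## 5 Regret Analysis

### 5.1 The structure of monotone rules

**Cost decomposition.** Monotonicity rules out any interaction between different predictions in the expected cost.

**Theorem 5.1.** *Let $I=\mathbb R$ or $I=(0,1)$. A rule $\pi$ is monotone on $I$ if and only if there are concave functions $\phi_l:I^{\mathcal U^{l:}}\to\mathbb R$ such that every model with costs in $I$ satisfies*

$$J(\pi,\mu)=\sum_{l=0}^{L-1}E\,\phi_l(M^l).$$

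**The value of sharpness.** Call a random vector $N$ *sharper* than $M$ if $E\phi(N)\le E\phi(M)$ for all concave $\phi$. For calibrated predictions of the same costs, this implies a weakly smaller expected loss under every Bregman score, including squared error.

**Proposition 5.2.** *For every forecast model,*

$$v(\mu)=\max_N E\,\mathrm{OPT}(N),$$

*where $N$ ranges over finitely supported random vectors in $\mathbb R^{\mathcal U}$ such that $N|_l$ is sharper than $M^l$ for every $l$.*

These two results reduce all monotone rules to the polytope $\mathcal B$.

**Theorem 5.3.** *Every budget rule is monotone. For every monotone rule $\pi$ on $\mathbb R$, there is one budget $b$ with $\Phi_\mu(b)\le J(\pi,\mu)$ for all forecast models $\mu$.*

### 5.2 Algorithm performance

Let $T\ge2$ and $\rho_T=8L\sqrt{nT\ln T}$. Let $C_T=E\sum_t\langle c_t,w_t\rangle$ be the expected total cost of BOMD.

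**Lemma 5.4.** *In every environment of Section 3.1, every budget $b$ satisfies $C_T\le E\sum_t\Gamma_t(b)+\rho_T$, where*

$$\Gamma_t(b)=\langle c_t,b^\circ\rangle+\sum_l\big[f^l(b^l,M_t^l)+\beta_t^l\|b^l\|_1\big].$$

**Theorem 5.5 (Main theorem).** *In the setting of Section 3.1, BOMD has all of the following guarantees.*

*(a) In a calibrated environment, $\mathbf R_T(\pi)\le\rho_T$ for every monotone rule $\pi$ on $\mathbb R$.*

*(b) If $\|M_t^l-c_t|_l\|_\infty\le\epsilon^l$ for all $t$ and $l$, with or without calibration, then every budget $b$ satisfies*

$$C_T\le E\sum_t\Big[\langle c_t,b^\circ\rangle+\sum_l f^l(b^l,c_t|_l)\Big]+2T\sum_l\epsilon^l\|b^l\|_1+\rho_T .$$

*(c) For arbitrary predictions, $C_T\le\min_{w\in K}E\sum_t\langle c_t,w\rangle+\rho_T$.*

Part (b) is in the error model of DOOMD. Its comparator reroutes each share using the true costs, and pays the error $\epsilon^l$ only on the share entrusted to prediction $l$. The algorithm does not need to know the errors.

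The gain over a static guarantee can be linear in $T$. In Section 4.1 with forecaster B, BOMD pays at most $0.35T+\rho_T$. Greedy replanning pays $0.55T$, and the best static policy pays $0.6T$.

Unlike the DOOMD bound, $\rho_T$ does not shrink with the errors. Under full information, the two algorithms can be combined by $(\mathcal A,\mathcal B)$-Prod (Sani et al., 2014). For losses in $[0,L]$, that method stays within $O(L)$ of one algorithm and within $O(L\sqrt{T\ln T})$ of the other.

**Corollary 5.6.** *Suppose episodes are drawn independently from one model $\mu$ with costs in $[0,1]$. Then $Tv(\mu)\le C_T\le Tv(\mu)+\rho_T$. Replacing $\mu$ by another such model with sharper predictions at every layer raises $C_T$ by at most $\rho_T$.*

### 5.3 Limits

**No better guarantee from sharpness.** The value $v(\mu)$ depends only on the separate laws of the predictions and improves with their sharpness. It is the best attainable guarantee of this kind.

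**Proposition 5.7.** *Let $\bar v$ be a function on forecast models with real costs that does not increase when every prediction is replaced by a sharper one. Suppose that for every $\mu$ some rule, possibly chosen with knowledge of $\mu$, has expected cost at most $\bar v(\mu)$. Then $\bar v\ge v$.*

**Why a fixed rule is not enough.** Call a rule on $I$ *consistent* if it is optimal for $m$ whenever its predictions are $m|_0,\dots,m|_{L-1}$, for every $m\in I^{\mathcal U}$. For nonterminal states, let $h(x,x')$ be the smallest probability, over all policies, of visiting $x'$ from $x$, with $h(x,x)=1$. Let $V_m^*$ be the optimal value function for costs $m$. Define $\psi_x$ by the triangular system

$$V_m^*(x)=\sum_{x'}h(x,x')\,\psi_{x'}(m).\tag{4}$$

For $x\in\mathcal X^l$, the function $\psi_x$ depends only on $m|_l$.

**Theorem 5.8.** *Let $I=\mathbb R$ or $I=(0,1)$. Every consistent monotone rule on $I$ satisfies, for every model with costs in $I$,*

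$$J(\pi,\mu)\ge\sum_{l=0}^{L-1}\sum_{x\in\mathcal X^l}h(x^0,x)\,E\,\psi_x(M^l).$$

*One consistent budget rule attains equality for all models. If $h(x^0,x)=0$ for all states in layers $1,\dots,L-1$, the right side equals $E\,\mathrm{OPT}(M^0)$, the cost of ignoring every update.*

The last case includes every deterministic network with at least two states in each intermediate layer. There, no fixed rule is monotone, consistent and able to profit from updates. By Corollary 5.6, learning achieves all three properties up to $\rho_T$ when episodes are independent and identically distributed.

**Accepting or rejecting updates.** A more obvious way to express trust is to select which updates to act on. Let $\pi_S$ follow a shortest path for $M^0$ and recompute it from the current prediction only at layers in $S$.

Noisy parity samples are pairs $(z,y)$, where $z\in\{0,1\}^k$ is uniform and $y$ is a hidden parity of $z$, flipped with probability $1/10$. The standard hardness assumption (cf. Blum et al., 1993) is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with constant advantage.

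**Proposition 5.9.** *Under this assumption, for no constant $\delta>0$ does a polynomial-time learner have regret $\mathrm{poly}(L)\,T^{1-\delta}$ against all rules $\pi_S$. This holds with full information, calibrated predictions and deterministic networks of width two.*

## 6 Conclusion

With known transitions and calibrated predictions, every rule that better information cannot hurt on real-valued costs is matched by dividing the flow among the predictions in advance. The best division can be learned efficiently from bandit feedback.

We have not determined the optimal dependence of the regret on the size of the MDP. Theorem 5.5(a) also does not cover rules that are only approximately monotone, or that are monotone only on a bounded range of costs.

## References

Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, and C. Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*, 2013.

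J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.

N. Agarwal, B. Bullins, E. Hazan, S. Kakade, and K. Singh. Online control with adversarial disturbances. *ICML*, 2019.

Anonymous. Learning with real-time improving predictions in online MDPs. Manuscript, n.d.

A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 2004.

D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. *CRYPTO*, 1993.

M. DeGroot and S. Fienberg. The comparison and evaluation of forecasters. *The Statistician*, 1983.

*The Do-No-Harm Contract: Towards modular updating in machine learning pipelines.* arXiv:2612.42330.

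D. Heath and P. Jackson. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. *IIE Transactions*, 1994.

J. Kornai and T. Lipták. Two-level planning. *Econometrica*, 1965.

M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

Y. Lin, C. Yeh, Z. Chen, and A. Wierman. Maximizing the value of predictions in control: Accuracy is not enough. Preprint, 2025.

C. Lu, Z. Chen, T. Li, C. Wu, and A. Wierman. Reinforcement learning with multi-step transition predictions: A Bellman theory. arXiv:2610.32887, 2026.

I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 1979.

N. Merlis. Reinforcement learning with lookahead information. arXiv:2406.02258, 2024.

N. Merlis. Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418, 2026.

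A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. *NeurIPS*, 2014.

P. Wakker. Nonexpected utility as aversion of information. *Journal of Behavioral Decision Making*, 1988.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

M. Whitmeyer. Blackwell-monotone updating rules. Preprint, 2023.

Z. Zhang, Y. Nakahira, and G. Qu. Predictive control and regret analysis of non-stationary MDP with look-ahead information. arXiv:2409.08434, 2024.

P. Zhao, L.-F. Li, and Z.-H. Zhou. Dynamic regret of online Markov decision processes. *ICML*, 2022.

A. Zimin and G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*, 2013.

## Appendix A. Proofs

### Proof for Theorem 5.1

If $\mu'$ refines $\mu$, then $M^l=E[M'^l\mid\mathcal F^l]$. Jensen's inequality gives sufficiency.

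For necessity, put $\Omega_l=I^{\mathcal U^{l:}}$. Let $\mathcal P_l$ be the set of finitely supported laws of $(M^l,\dots,M^{L-1})\in\Omega_l\times\dots\times\Omega_{L-1}$ such that

$$E[M^{k+1}\mid M^l,\dots,M^k]=M^k|_{k+1}\qquad(l\le k<L-1).$$

This set is convex. Each of its laws arises from a forecast model on layers $l,\dots,L-1$: take the natural filtration and $c(u)=M^k(u)$ for $u\in\mathcal U^k$. Let $\mathcal P_L$ be a single point.

We prove the following claim by backward induction on $l$: *an affine function $J:\mathcal P_l\to\mathbb R$ that does not increase under refinement equals a constant plus $\sum_{k\ge l}E\phi_k(M^k)$, with each $\phi_k$ concave.* By (1), the case $l=0$ gives the theorem. The case $l=L$ is trivial.

**Step 1: a concave function that is affine on fibres.** Define the convex set

$$\mathcal D=\{(m,Q)\in\Omega_l\times\mathcal P_{l+1}: E_QM^{l+1}=m|_{l+1}\},$$

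where the constraint is void if $l=L-1$. Call the points with first component $m$ the *fibre* of $m$. Every fibre is nonempty, since predictions may stay unchanged. The function $G(m,Q)=J(\delta_m\otimes Q)$ is affine on each fibre.

It is also concave on $\mathcal D$. To see this, toss a coin of bias $\lambda$ to choose between the models of $d_1,d_2\in\mathcal D$. A forecaster who sees the coin at layer $l$ yields the value $\lambda G(d_1)+(1-\lambda)G(d_2)$. One who knows nothing at layer $l$, and has the same information afterwards, yields $G(\lambda d_1+(1-\lambda)d_2)$. The first refines the second.

Fix $o\in\Omega_l$. Extend the affine function $Q\mapsto G(o,Q)$ to an affine function $J'$ on the vector space of finitely supported signed measures. Then $\Delta(m,Q)=G(m,Q)-J'(Q)$ is concave, affine on fibres, and zero on the fibre of $o$.

**Step 2: $\Delta$ is constant on each fibre.** Let $d,d'$ lie in the fibre of $m\ne o$, and put $m_\lambda=o+\lambda(m-o)$. Since $\Omega_l$ is open, it contains $m_{-\tau}$ and $m_{1+\tau}$ for some $\tau>0$. Interpolate between points in their fibres to obtain an affine path $r_\lambda\in\mathcal D$, $\lambda\in[-\tau,1+\tau]$, with $r_\lambda$ in the fibre of $m_\lambda$.

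Choose $\theta\in(0,1)$ with $\lambda_0:=-\theta/(1-\theta)>-\tau$. For $|t|\le1$, let

$$z(\lambda,t)=(1-\theta)r_\lambda+\theta\Big(\frac{1+t}2d+\frac{1-t}2d'\Big).$$

The fibre of this point does not depend on $t$, so $\Delta(z(\lambda,t))=a(\lambda)+t\,s(\lambda)$ for some functions $a,s$. At $\lambda_0$ the fibre is that of $o$, so $s(\lambda_0)=0$. At $\lambda=1$ the points $r_1,d,d'$ share a fibre, so $s(1)=\theta(\Delta(d)-\Delta(d'))/2$.

The point $(\lambda,0)$ is the midpoint of $(\lambda+\xi,\pm1)$ and $(\lambda-\xi,\mp1)$. Concavity therefore gives

$$|s(\lambda+\xi)-s(\lambda-\xi)|\le2a(\lambda)-a(\lambda+\xi)-a(\lambda-\xi).$$

Take $\xi=(1-\lambda_0)/(2j)$ and sum over $\lambda=\lambda_0+i\xi$ for odd $i<2j$. Add the nonnegative right sides for even $i$ with $0<i<2j$. The result telescopes:

$$|s(1)-s(\lambda_0)|\le[a(\lambda_0+\xi)-a(\lambda_0)]-[a(1)-a(1-\xi)].$$

The function $a$ is concave, so it is continuous at the interior points $\lambda_0$ and $1$. Letting $j\to\infty$ gives $s(1)=0$, that is, $\Delta(d)=\Delta(d')$.

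**Step 3: induction.** We can now write $\Delta(m,Q)=\phi_l(m)$, and $\phi_l$ is concave. Conditioning on $M^l$ and using affinity shows that every law in $\mathcal P_l$ satisfies

$$J=E\phi_l(M^l)+J'\big(\mathrm{Law}(M^{l+1},\dots,M^{L-1})\big).$$

Take a model and a refinement on layers $l+1,\dots,L-1$. Prepend to both a layer with constant costs and a trivial $\sigma$-field. Their $\phi_l$ terms agree, so $J'$ does not increase under refinement. The induction hypothesis applied to $J'$ proves the claim. □

### Proof for Proposition 5.2

For any budget $b$ and any $m$, the solutions of (2) for the predictions $m|_l$, together with $b^\circ$, sum to a point of $K$. Hence

$$\mathrm{OPT}(m)\le\langle m,b^\circ\rangle+\sum_lf^l(b^l,m|_l).$$

An admissible $N$ has mean $Ec$, and each $f^l$ is concave in its second argument. Thus $E\,\mathrm{OPT}(N)\le\Phi_\mu(b)$. It remains to construct an $N$ attaining $v(\mu)$.

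**Duality.** Moving $b^\circ$ into $b^0$ cannot increase $\Phi_\mu$, because

$$f^0(b^0+b^\circ,m)\le f^0(b^0,m)+\langle m,b^\circ\rangle.\tag{5}$$

So $v(\mu)$ is the value of the linear program

$$\min\ \sum_l\sum_m\Pr(M^l=m)\langle m,y_m^l\rangle\quad\text{subject to}\quad Fy_m^l=\alpha^l,\quad\sum_l\alpha^l=e_{x^0}.$$

Here $m$ ranges over the support of $M^l$, $y_m^l\in\mathbb R_+^{\mathcal U^{l:}}$, and $\alpha^l\in\mathbb R^{\mathcal X^{l:}}$ is free. Indeed, a budget gives $\alpha^l=Fb^l$, and a feasible solution gives a budget by taking any one $y_m^l$ as $b^l$.

By strong duality, there are a vector $\bar V$ and random vectors $V^l\in\mathbb R^{\mathcal X^{l:}}$, each a function of $M^l$, such that

$$A^l:=M^l-(F^\top V^l)|_l\ge0,\qquad EV^l=\bar V\text{ on }\mathcal X^{l:},\qquad\bar V(x^0)=v(\mu).$$

**A common sharpening.** Choose $r$ so that $Y^l=(V^l+r\mathbf 1,A^l)$ is always nonnegative. Choose $R>0$ so that always $\|Y^l\|_1\le R$. The coordinates of $Y^l$ are indexed by $\mathcal I_l=\mathcal X^{l:}\cup\mathcal U^{l:}$. Since $EM^l=Ec|_l$, the mean of $Y^l$ is the restriction of $\bar Y=EY^0$ to $\mathcal I_l$.

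Let $Y$ equal $Re_i$ with probability $\bar Y(i)/R$ for each $i\in\mathcal I_0$, and $0$ otherwise. Given $Y^l$, similarly draw $Re_i$ with probability $Y^l(i)/R$ for each $i\in\mathcal I_l$, and $0$ otherwise. This draw has conditional mean $Y^l$, and its law is that of $Y$ restricted to $\mathcal I_l$. By Jensen's inequality, that restriction is sharper than $Y^l$.

Write $Y=(V+r\mathbf 1,A)$ and set $N=F^\top V+A$. The affine map that sends $Y^l$ to $M^l$ sends the restriction of $Y$ to $N|_l$. So $N$ is admissible. For $w\in K$,

$$\langle N,w\rangle=V(x^0)+\langle A,w\rangle\ge V(x^0).$$

Therefore $E\,\mathrm{OPT}(N)\ge\bar V(x^0)=v(\mu)$. □

### Proof for Theorem 5.3

Budget rules are monotone by (3) and Jensen's inequality.

Let $\pi$ be monotone, with functions $\phi_l$ from Theorem 5.1. Applying that theorem to a deterministic cost vector gives

$$\sum_l\phi_l(m|_l)\ge\mathrm{OPT}(m)\qquad\text{for all }m\in\mathbb R^{\mathcal U}.\tag{6}$$

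The rest of the proof uses only concavity and (6). Put $\Sigma(\mu)=\sum_lE\phi_l(M^l)$. With the maximizer $N$ of Proposition 5.2,

$$\Sigma(\mu)\ge\sum_lE\phi_l(N|_l)\ge E\,\mathrm{OPT}(N)=v(\mu).$$

Apply this to a mixture of models $\mu_1,\dots,\mu_k$, with weights $\lambda$ and with the index revealed at layer 0. We obtain

$$\max_\lambda\min_{b\in\mathcal B}\sum_i\lambda_i\big[\Phi_{\mu_i}(b)-\Sigma(\mu_i)\big]\le0.$$

By the dual form of (2), each $\Phi_{\mu_i}$ is convex and lower semicontinuous. The minimax theorem gives one budget for which all $k$ brackets are nonpositive. Hence the closed sets $\{b:\Phi_\mu(b)\le\Sigma(\mu)\}$ have the finite intersection property. Compactness of $\mathcal B$ gives a budget in all of them. □

### Proof for Lemma 5.4

If $T<4n\ln T$, then $\rho_T\ge LT$ and there is nothing to prove. Otherwise $3L\eta\le1/2$.

**Properties of the loss vector.** Fix an episode and drop the index $t$. Strong duality in (2) gives $\langle F^\top V^l,b^l\rangle=\langle M^l,y^l\rangle$. It follows that

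$$\langle g,b\rangle=\langle\hat c,w\rangle,\tag{7}$$

which is the realized cost of the episode and lies in $[0,L]$.

Let $A^l=M^l-(F^\top V^l)|_l\ge0$. Then $\langle A^l,b^l\rangle=\langle M^l,b^l-y^l\rangle$, so

$$\begin{aligned}\sum_i b(i)|g(i)|&\le\langle\hat c,b^\circ\rangle+\sum_l\big[\langle M^l+A^l,b^l\rangle+\langle\hat c+M^l,y^l\rangle\big]\\&=\langle\hat c,w\rangle+2\sum_l\langle M^l,b^l\rangle\le3L.\end{aligned}\tag{8}$$

Given the past and the episode's costs and predictions, each pair $u$ is visited with probability $w(u)>0$. So $\hat c$ has conditional mean $c$. The vector $y^l$ is determined by the past and $M^l$, and $\|y^l\|_1=\|b^l\|_1$. The scalar correction in $g^l$ therefore has conditional mean at most $\beta^l$, given the past and $M^0,\dots,M^l$.

For any fixed budget $\tilde b$, weak duality gives $\langle F^\top V^l,\tilde b^l\rangle\le f^l(\tilde b^l,M^l)$. Restoring the index $t$, we conclude that

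$$E\langle g_t,\tilde b\rangle\le E\,\Gamma_t(\tilde b).\tag{9}$$

**Mirror descent.** For a strictly positive $\tilde b\in\mathcal B$, the optimality of $b_{t+1}$ gives

$$\eta\langle g_t,b_t-\tilde b\rangle\le D_\Psi(\tilde b,b_t)-D_\Psi(\tilde b,b_{t+1})+\big[\eta\langle g_t,b_t-b_{t+1}\rangle-D_\Psi(b_{t+1},b_t)\big].$$

Put $a_i=\eta\, b_t(i)g_t(i)$ and $s_i=b_{t+1}(i)/b_t(i)$. By (8), $\sum_i|a_i|\le3L\eta\le1/2$. The bracket equals

$$\sum_i\big[(1+a_i)(1-s_i)+\ln s_i\big]\le\sum_i\big[a_i-\ln(1+a_i)\big]\le\sum_ia_i^2\le9\eta^2L^2.$$

Take $\tilde b=(1-1/T)b+b_1/T$, where $b$ is the budget in the lemma. Since $b_1$ minimizes $\Psi$, we have $D_\Psi(\tilde b,b_1)\le\Psi(\tilde b)-\Psi(b_1)\le n\ln T$. Since $\Gamma_t$ is convex with values in $[0,2L]$, we have $\Gamma_t(\tilde b)\le\Gamma_t(b)+2L/T$. Summing over $t$ and using (7) and (9),

$$C_T-E\sum_t\Gamma_t(b)\le\frac{n\ln T}\eta+9\eta L^2T+2L=6L\sqrt{nT\ln T}+2L\le\rho_T.\qquad\square$$

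### Proof for Theorem 5.5

For (a), take the budget of Theorem 5.3. Calibration gives $\beta_t^l=0$, so $E\Gamma_t(b)=E\Phi_{\mu_t}(b)\le EJ(\pi,\mu_t)$.

For (b), use $\beta_t^l\le\epsilon^l$ and $f^l(b^l,M_t^l)\le f^l(b^l,c_t|_l)+\epsilon^l\|b^l\|_1$.

For (c), take $b^\circ=w$ and all other shares zero. In each case, Lemma 5.4 completes the proof. □

### Proof for Corollary 5.6

The budget $b_t$ depends only on earlier episodes. So episode $t$ has expected cost $E\Phi_\mu(b_t)\ge v(\mu)$. The upper bound is Lemma 5.4 with a minimizer of $\Phi_\mu$. By (3), sharper predictions cannot increase $v$. □

### Proof for Proposition 5.7

Take the maximizer $N$ of Proposition 5.2. Let $\nu$ be the model with cost vector $N$, fully revealed at layer 0. Its predictions $N|_l$ are sharper than those of $\mu$, and every rule costs at least $E\,\mathrm{OPT}(N)$ under it. Hence $\bar v(\mu)\ge\bar v(\nu)\ge E\,\mathrm{OPT}(N)=v(\mu)$. □

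### Proof for Theorem 5.8

**Step 1: reduction to budgets.** Theorem 5.1 and consistency give $\sum_l\phi_l(m|_l)=\mathrm{OPT}(m)$ on $I^{\mathcal U}$.

If $I=(0,1)$, let $o=\frac12\mathbf 1$. For $t\ge0$ we have $\mathrm{OPT}(o+tz)=L/2+t\,\mathrm{OPT}(z)$. When a sum of concave functions is affine, each term is affine. So each $\phi_l$ is affine along segments starting at $o|_l$. Extending it along these rays gives a concave function on $\mathbb R^{\mathcal U^{l:}}$, and the identity persists.

In both cases, the proof of Theorem 5.3 gives a budget $b$ with $\Phi_\mu(b)\le\sum_lE\phi_l(M^l)$ for all real-valued models. By (5), we may assume $b^\circ=0$. Deterministic models then give

$$\sum_lf^l(b^l,m|_l)\le\mathrm{OPT}(m)\qquad\text{for all }m.\tag{10}$$

**Step 2: safe supplies.** Let $\sigma$ be a deterministic policy and $\alpha$ a vector on the nonterminal states. Forward recursion gives a unique $y_\alpha^\sigma$ that is supported on the pairs $(x,\sigma(x))$ and satisfies $Fy_\alpha^\sigma=\alpha$. Call $\alpha$ *safe* if $y_\alpha^\sigma\ge0$ for every $\sigma$.

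Each $\alpha^l=Fb^l$ is safe. To see this, let $m$ be $0$ on the pairs of $\sigma$ and $1$ elsewhere. Then (10) forces $f^l(b^l,m|_l)=0$. The nonnegative minimizer is thus supported on the pairs of $\sigma$, so it is $y_{\alpha^l}^\sigma$.

Bellman's equation gives $m=F^\top V_m^*+A_m$, where $A_m\ge0$ vanishes on the pairs of a policy that is optimal from every state. Hence, for safe $\alpha$,

$$\min\{\langle m,y\rangle: y\ge0,\ Fy=\alpha\}=\langle\alpha,V_m^*\rangle.\tag{11}$$

In particular, the right side is concave in $m$. If $\alpha$ is supported on $\mathcal X^{l:}$, every feasible $y$ is supported on $\mathcal U^{l:}$, as (2) requires.

**Step 3: coordinates for safe supplies.** Define $(H\alpha)(x')=\sum_x\alpha(x)h(x,x')$. The map $H$ is triangular with unit diagonal. Both $H$ and $H^{-1}$ preserve the vectors supported on $\mathcal X^{l:}$. We claim that $\alpha$ is safe if and only if $H\alpha\ge0$.

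Let $\chi$ be the cost equal to $1$ on the pairs at $x'$ and $0$ elsewhere. Then $V_\chi^*=h(\cdot,x')$, and $A_\chi$ is supported on the layers before that of $x'$. Therefore

$$y_\alpha^\sigma(x',\sigma(x'))=\langle\chi,y_\alpha^\sigma\rangle=(H\alpha)(x')+\langle A_\chi,y_\alpha^\sigma\rangle.$$

If $\alpha$ is safe, choosing $\sigma$ optimal for $\chi$ gives $(H\alpha)(x')\ge0$. If $H\alpha\ge0$, induction over the layers gives $y_\alpha^\sigma\ge0$. This proves the claim.

The solution of (4) is $\psi_x(m)=\langle H^{-1}e_x,V_m^*\rangle$. By the claim and (11), each $\psi_x$ is concave.

**Step 4: the bound.** The vector $\theta^l=H\alpha^l$ is nonnegative and supported on $\mathcal X^{l:}$. Also $\sum_l\theta^l=He_{x^0}=h(x^0,\cdot)$. By (11) and Jensen's inequality,

$$J(\pi,\mu)\ge\Phi_\mu(b)=\sum_l\sum_{k\ge l}\sum_{x\in\mathcal X^k}\theta^l(x)E\psi_x(M^l|_k)\ge\sum_k\sum_{x\in\mathcal X^k}h(x^0,x)E\psi_x(M^k).$$

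For attainment, let $\theta^l$ be $h(x^0,\cdot)$ on $\mathcal X^l$ and zero elsewhere. Put $\alpha^l=H^{-1}\theta^l$, $b^l=y_{\alpha^l}^\sigma$ for any $\sigma$, and $b^\circ=0$. These supplies are safe and sum to $e_{x^0}$, so $b$ is a budget. By (11), its rule attains equality and is consistent.

If all intermediate states are avoidable, (4) gives $\psi_{x^0}=\mathrm{OPT}$, and the other terms vanish. □

### Proof for Proposition 5.9

We turn each sample $(z,y)$ into one episode with $L=k+2$. Layer 0 has a single free edge into lane 0. At each layer $l\in\{1,\dots,k\}$, the learner stays in its lane or switches between lanes 0 and 1.

Let $\gamma=1/(60k)$. Staying costs $\gamma$. Switching costs $0$ if $z_l=1$ and $3\gamma$ otherwise. At layer $k+1$, each lane has two exits. In lane $y$ they cost $(0,1)$ or $(1,0)$, according to a fresh fair coin. In the other lane both cost $1/2$.

The forecaster knows $z_1,\dots,z_l$ at layer $l\le k$, and knows everything at layer $k+1$. Until then it predicts $1/2$ for every exit and $3\gamma/2$ for each future switch. These predictions are calibrated and can be computed without knowing the hidden parity.

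Suppose the hidden parity is over the set $S$. The rule $\pi_{S\cup\{k+1\}}$ switches exactly at the layers $l\in S$ with $z_l=1$. It therefore ends in lane $y$ with probability $9/10$, and its expected cost is at most $3\gamma k+1/20=1/10$.

Any learner pays at least $1/2$ when it ends outside lane $y$. A learner with the stated regret has average regret at most $1/20$ for some $T=\mathrm{poly}(k)$. In a uniformly random episode, it then ends in lane $y$ with probability at least $7/10$.

For uniform samples this probability is $1/2$, since the lane is chosen before $y$ is revealed. Running the learner and testing this event thus distinguishes the two cases in polynomial time with advantage at least $1/5$. □
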